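# Discovering a Task Algebra in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic environment, one skill per goal solves every Boolean combination of tasks. In a stochastic environment a small set of skills need not exist, and when one does, it need not consist of single goals. We ask whether a lifelong agent can find such a set whenever it exists. Suppose that $m$ unknown skills compose to solve all $2^{2^K}$ combinations of $K$ base tasks to within $\varepsilon$, and that the agent has only a single-task solver. We show that it suffices to train on conjunctions of the tasks that arrive. After a number of training runs polynomial in $m$, $1/\eta$ and the number of goals, the agent keeps $O(m\log(1/\eta))$ skills. These are $(K+1)\varepsilon$-optimal on all but an $\eta$ fraction of any task distribution. A factor of order $K$ is necessary. For polynomial $m$ and any fixed $c$, the worst-case cost of reaching error $c\varepsilon$ is $2^{2^{K/(\lfloor c\rfloor+1)+O(\log K)}}$ runs, and this many suffice even for adversarial task sequences. Finally, we treat arbitrary policy libraries and real-valued rewards, where averaging tasks gives error $O(\varepsilon\log(K/\varepsilon))$.

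## 1 Introduction

A lifelong agent meets far more tasks than it can afford to learn. Composition offers a remedy: the agent learns a few skills and combines them as new tasks arrive (Todorov, 2009; Van Niekerk et al., 2019). The Boolean task algebra of Nangue Tasse et al. (2020) shows how far this can go. Their goal-oriented value functions for $K$ base tasks give optimal policies for all $2^{2^K}$ logical combinations.

That result relies on deterministic dynamics. An optimal trajectory then ends at a single goal, so the right skills are known in advance. Under stochastic dynamics, Terrés-Caballero and van Hoof (2026) show that every set of goals may need its own policy. No agent can therefore compose well from few skills in every environment.

We ask instead for an agent that composes well in every environment where this is possible. It must work out for itself which skills to learn. The obvious choices fail: learning each goal, or remembering the solutions of earlier tasks, can be far from optimal even when a small and accurate set of skills exists (Example 1).

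We determine the cost of this discovery problem, measured in calls to a single-task solver. Our contributions are:

1. *Discovery by conjunction:* Conjunctions of past tasks reveal the skills to compose. Polynomially many training runs give a library of nearly the smallest size, with error larger by a factor logarithmic in the number of goals. The dynamics are otherwise unrestricted.

2. *The optimal trade-off:* The logarithmic factor is necessary. For every fixed factor $c$ we find the exponent of the training cost, which drops at each integer $c$ and is constant in between. These exponents are attained even against adversarial task sequences.

3. *Arbitrary libraries:* With averaging in place of conjunction, the agent competes with any library of policies that serves all bounded terminal rewards. We again prove a matching lower bound on the error.

## 2 Preliminaries

We work with stochastic shortest path problems (Bertsekas and Tsitsiklis, 1991). An *environment* is an undiscounted MDP with a start state $s_0$, an absorbing set $\mathcal G$ of $n\ge2$ goals, and fixed non-terminal rewards. Its transitions may be stochastic. A *task* is a terminal reward $w\in[0,1]^{\mathcal G}$. We consider only proper policies, and assume that every task has an optimal one.

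A policy $\pi$ has an expected non-terminal return $z_\pi$ and a distribution $x_\pi$ over the goal at which it ends. Thus

$$V^\pi(w)=z_\pi+\langle x_\pi,w\rangle,\qquad V^*(w)=\max_\pi V^\pi(w).$$

The *loss* of $\pi$ on $w$ is $V^*(w)-V^\pi(w)$, and $\pi$ is *$\alpha$-optimal* if its loss is at most $\alpha$.

A *Boolean task* has terminal rewards in $\{0,1\}$, which after rescaling is the two-valued case of Nangue Tasse et al. (2020). We identify it with its set $M\subseteq\mathcal G$ of desired goals, so conjunction is intersection. When $n=2^K$, the Boolean tasks are the $2^{2^K}$ combinations of $K$ base tasks. Values are monotone: if $B\subseteq M$, then $V^\pi(B)\le V^\pi(M)$ for every $\pi$.

The agent learns through a solver. A *training run* on $w$ returns an optimal policy $\pi_w$, together with $z_{\pi_w}$ and $x_{\pi_w}$. Ties may be broken arbitrarily. Each run solves one ordinary RL problem, whereas an extended value function consists of $n$ such solutions.

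All values are measured at $s_0$. Several start states can be handled by running one copy of an algorithm for each.

## 3 Bases for the Task Algebra

We first say what it means for an environment to support composition, and then introduce the operation that our algorithms use. Until Section 5, tasks are Boolean unless stated otherwise. Proofs are collected in the supplementary material.

### 3.1 Task Bases

**Definition 1.** A task $B$ *covers* $M$ at tolerance $\alpha$ if $B\subseteq M$ and $V^*(B)\ge V^*(M)-\alpha$. An *$\varepsilon$-basis* is a family that contains, for every task, a member covering it at tolerance $\varepsilon$.

A library of solved tasks is used as follows. Given $M$, the agent takes the most valuable member $B\subseteq M$ and executes $\pi_B$. If some member covers $M$ at tolerance $\alpha$, this policy is $\alpha$-optimal by monotonicity. Otherwise we say that the library *misses* $M$.

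**Assumption 1.** The environment has an $\varepsilon$-basis of at most $m$ tasks. The agent knows $m$ and $\varepsilon$, but not the basis.

Deterministic environments satisfy this with $\varepsilon=0$, using the single goals and the empty task. More generally, the assumption holds whenever some value representation computes conjunction by a minimum and recovers values by a maximum, as extended value functions do.

**Lemma 1.** *Suppose that each task $M$ is assigned a vector $\bar V_M\in\mathbb R^d$ such that*

$$\bar V_{M\cap M'}=\min\{\bar V_M,\bar V_{M'}\}\quad\text{and}\quad V^*(M)-\varepsilon\le\max_i\bar V_M(i)\le V^*(M).$$

*Then there is an $\varepsilon$-basis of size at most $d(n+1)$. Conversely, an $\varepsilon$-basis of size $m$ gives such an assignment with $d=m$.*

**Example 1.** Let the goals form $n/2$ unknown pairs, where $n$ is a large multiple of four. From $s_0$, the agent may

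- reach a chosen goal, at cost $1/2$;
- reach a random member of a chosen pair, at a small cost $\varepsilon>0$; or
- reach a random member of any chosen $n/4$ pairs, for free.

A task containing a pair is covered by that pair. Any other non-empty task has value $1/2$ and is covered by a single goal. So there is an $\varepsilon$-basis of size $O(n)$.

Now draw tasks as unions of $n/4$ random pairs, which have value $1$. The single-goal skills earn only $1/2$. The optimal policy of an earlier task earns more than $3/4$ with probability $e^{-\Omega(n)}$, so a cache of past solutions must be exponentially large to help. The useful skills solve tasks that the agent is never given.

### 3.2 Merging Tasks by Conjunction

Fix an integer $r\ge2$.

**Definition 2.** Tasks $B_1,\dots,B_r$ are *compatible* if

$$V^*(B_1\cap\dots\cap B_r)\ge\max_iV^*(B_i)-\varepsilon.$$

A *node of level $0$* is a task presented to the agent. A *node of level $j$* is the conjunction of $r$ compatible nodes of level $j-1$. Its *leaves* are the $r^j$ presented tasks from which it was built.

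Once the individual values are known, one training run tests compatibility.

**Lemma 2.** *Under Assumption 1:*

1. *Every list of $m(r-1)+1$ tasks contains $r$ compatible entries, which can be found with $(em)^r$ tests.*
2. *A node of level $j$ covers each of its leaves at tolerance $j\varepsilon$.*
3. *From any list of $mr^L$ tasks, at most $mr^L(em)^r$ tests produce a node of level $L$ whose leaves are $r^L$ different entries of the list.*

Compatible tasks need not share a basis element, and the agent may never find the true basis. Each level of merging may therefore lose another $\varepsilon$. In return, the number of tasks that a skill serves is multiplied by $r$.

## 4 Zero-shot Transfer Through Discovered Skills

### 4.1 Tasks Drawn from a Distribution

Suppose that tasks are drawn independently from an unknown distribution. Fix $\eta,\delta\in(0,1)$ and a level $L$. Put $k=r^L$, and use tolerance $L\varepsilon$.

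> **Algorithm 1.** Begin with an empty library and repeat $R$ times:
>
> 1. Draw and solve tasks until the library has missed $mk$ of them. If $\lceil 8mk/\eta\rceil$ draws do not suffice, halt.
> 2. Build a node of level $L$ from the missed tasks, and add only this node to the library.

**Theorem 1.** *Let Assumption 1 hold, let $R=\lceil8m\ln(1/\eta)\rceil$, and let $k=r^L\ge n+\ln(2R/\delta)$. Algorithm 1 keeps at most $R$ skills and makes at most*

$$R\left(\lceil 8mk/\eta\rceil+mk(em)^r\right)\tag{1}$$

*training runs. With probability at least $1-\delta$, its library is $L\varepsilon$-optimal on all but an $\eta$ fraction of the task distribution.*

For example, let $n=2^K$ with $\ln(2R/\delta)\le n$, and take $r=2$. Then the error is $(K+1)\varepsilon$, and the cost is polynomial in $m$, $n$ and $1/\eta$. The number of runs does not depend on the states, actions or horizon.

### 4.2 Arbitrary Task Sequences

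Now let an adversary who sees the library choose the tasks. The agent is told when it has missed a task. It trains only at the outset and after misses.

Here we show progress by making each leaf of a node remove goals from the conjunction of the leaves before it. For this, the library must hold that conjunction before the agent knows which tasks will be merged. The following recursion keeps all candidates for it in a family $\mathcal C$. Let $p=m(r-1)+1$.

> **Algorithm 2.** Call $\mathrm{Build}(L,\{\mathcal G\})$, where $\mathrm{Build}(j,\mathcal C)$ does the following.
>
> - If $j=0$, add to the library every $C\setminus D$ with $C\in\mathcal C$, $D\subseteq\mathcal G$ and $|D|<r$. Wait for the next missed task, solve it, and return it.
> - If $j\ge1$, then for $i=1,\dots,p$ let $B_i=\mathrm{Build}(j-1,\mathcal C_i)$. Here $\mathcal C_i$ consists of all conjunctions of a member of $\mathcal C$ with fewer than $r$ (possibly none) of $B_1,\dots,B_{i-1}$. Return the conjunction of $r$ compatible nodes among $B_1,\dots,B_p$.

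**Theorem 2.** *Let Assumption 1 hold, and let $L\ge0$ and $r\ge2$ satisfy $r^{L+1}>n$. On any task sequence, however long, Algorithm 2 misses fewer than $(mr)^L$ tasks at tolerance $L\varepsilon$. It makes at most $(em)^{2rL}(n+1)^r$ training runs.*

If the adversary presents a missed task whenever one exists, the library ends up covering all $2^{2^K}$ tasks. For fixed $L$ and the least admissible $r$, this takes at most $(2m)^Ln$ misses. With $r=2$ and $L=K$, the cost is $(2m)^{O(K)}$ runs.

### 4.3 The Cost of Discovery

The loss of $\varepsilon$ per level is unavoidable. We prove this for agents that may train on any $w\in[0,1]^{\mathcal G}$ and draw sample tasks for free. At the price of one run, they may also inspect the reward and transition distribution of any action. After training, they may act on the test task in any way.

**Theorem 3.** *Let $L\ge0$ and $t\ge1$ be integers with $8(12t)^{L+1}\ln n\le n$, and let $\varepsilon=n^{-3}$. There is a distribution of Boolean tasks with the following property. For every agent making at most $n^t$ runs, there is a one-step environment with an $\varepsilon$-basis of size at most $n^4$ in which the agent's action on a fresh task has loss at least $(L+1)\varepsilon$, with probability at least $1-4/n$.*

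The construction has a layer of highly specific skills at each cost $0,\varepsilon,\dots,L\varepsilon$. For an extra $\varepsilon$, each layer can be replaced by a few reusable skills. However, the specific skills of the next layer are as good on almost any training task, so the solver never reveals the reusable ones until the last layer.

Let $T(c)$ be the least number of runs with which an agent can guarantee a $c\varepsilon$-optimal policy for a fresh task with probability at least $3/4$. The guarantee must hold for every $\varepsilon>0$, every task distribution, and every environment satisfying Assumption 1.

**Corollary 1.** *Let $n=2^K$ and $m=n^4$, and let $K\to\infty$.*

1. *For every fixed $c\ge0$,*
$$\log_2\log_2T(c)=\frac{K}{\lfloor c\rfloor+1}+O(\log K).$$
2. *For every fixed integer $t\ge18$, the infimum of those $c$ with $T(c)\le n^t$ is $\Theta(K/\log t)$, with absolute implied constants.*

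So beating the error of the basis costs about as much as learning all $2^n$ tasks. Up to logarithmic factors in the exponent, matching it costs $2^{\sqrt n}$ runs, and allowing twice the error costs $2^{n^{1/3}}$.

## 5 Composition with Arbitrary Libraries

Assumption 1 credits a skill only on tasks that contain all of its goals. We now compete with arbitrary policies, which may end at undesired goals much of the time. In exchange, we require them to serve real-valued tasks as well.

**Assumption 2.** There are $m$ policies such that, for every $w\in[0,1]^{\mathcal G}$, one of them is $\varepsilon$-optimal. Here $0<\varepsilon\le1$.

We change Algorithm 1 in two ways. First, nodes are formed by averaging, and $w_1,\dots,w_r$ are compatible if

$$V^*\Big(\frac1r\sum_i w_i\Big)\ge\frac1r\sum_iV^*(w_i)-\varepsilon.$$

Second, the agent acts with the stored policy that maximises $z_\pi+\langle x_\pi,w\rangle$. A task is missed if this policy is not $(2L+4)\varepsilon$-optimal.

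**Theorem 4.** *Let Assumption 2 hold. Let $R=\lceil100m\ln(1/\eta)\rceil$ and $h=\lceil\ln(600m)/(2\varepsilon^2)\rceil$, and let*

$$k=r^L\ge4h\ln n+4\ln\frac{4R}{\varepsilon\delta}.$$

*For any distribution on $[0,1]^{\mathcal G}$, the modified algorithm keeps at most $R$ policies, and its number of runs is bounded by (1). With probability at least $1-\delta$, it is $(2L+4)\varepsilon$-optimal on all but an $\eta$ fraction of tasks.*

Take $r=2$ and fixed $\eta,\delta$, and suppose that $\log m$ is polynomial in $K$. Then the error is $O(\varepsilon\log(K/\varepsilon))$. The number of runs is polynomial in $m$, $1/\varepsilon$ and $K$, so it depends on the number of goals only through its logarithm. The next result shows that this error bound cannot be improved in general.

**Theorem 5.** *Fix $t\ge1$ and let $n\to\infty$. Let $n^{-1/2}\le\varepsilon\le1/\ln n$ and $m=\lceil n^{16\ln(1/\varepsilon)}\rceil$. There is a distribution of Boolean tasks with the following property. For every agent making at most $m^t$ runs, there is a one-step environment satisfying Assumption 2 in which, with probability $1-o(1)$, the agent's action on a fresh task has loss at least*

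$$\frac\varepsilon3\left\lfloor\frac{\ln(1/\varepsilon)}{2\ln(40t)}\right\rfloor.$$

In this range $\log(K/\varepsilon)=\Theta(\log(1/\varepsilon))$, and Theorem 4 uses at most $m^5$ runs. The two theorems therefore agree up to a constant factor for every fixed $t\ge5$.

## 6 Related Work

Earlier results on composition start from given skills and analyse a rule for combining them (Todorov, 2009; Haarnoja et al., 2018; Van Niekerk et al., 2019; Nangue Tasse et al., 2020; Adamczyk et al., 2023). Nangue Tasse et al. (2022) bound the number of extended value functions that a lifelong agent must store, but these remain indexed by single goals. Terrés-Caballero and van Hoof (2026) show that such indexing is insufficient under stochastic dynamics.

Policy libraries are also built with successor features (Barreto et al., 2017), by caching solved tasks (Nemecek and Parr, 2021) or by constructing a convex coverage set (Alegre et al., 2022). Diakonikolas and Yannakakis (2008) approximate the smallest convex Pareto set for a fixed number of objectives. Ge et al. (2025) cover a task distribution by clustering task parameters, with guarantees that take time exponential in the dimension. In our setting that dimension is $n$, and tasks that share a skill may be far apart. Bhattacharyya et al. (2023) learn a polytope with few vertices from an approximate optimisation oracle. They have no sample of tasks, and need the oracle error to shrink as the inverse square root of the dimension.

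Several of our tools come from learning theory. When $\varepsilon=0$, finding a basis is essentially learning a monotone DNF with queries (Angluin, 1988). The cost at $c=1$ resembles known bounds for properly learning DNF (Alekhnovich et al., 2008). Testing intersections of counterexamples goes back to Angluin et al. (1992), and merging objects of equal level to Bentley and Saxe (1980). Our generalisation steps adapt Occam's razor (Blumer et al., 1987) and the sampling argument of Schapire et al. (1998). Hiding random sets behind a symmetric function is a standard route to oracle lower bounds (Mirrokni et al., 2008). To our knowledge, the layered constructions, the merging algorithms and the resulting trade-off are new.

## 7 Conclusion

If a stochastic environment has a small task basis, an agent can learn to compose in it without being told what the skills are. Conjunction, which the Boolean task algebra uses to specify tasks, also serves to discover skills. We have determined how the accuracy of this discovery trades against the amount of training.

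Our results count solver calls rather than environment steps, and the lower bounds use exponentially many actions. The libraries we compete with execute one skill per episode, so competing with agents that switch skills remains open. For adversarial sequences, error $O(K\varepsilon)$ costs us quasi-polynomially many runs, and we do not know whether polynomially many suffice.

## Broader Impact

This work is theoretical. The skills kept by Algorithm 1 are conjunctions of tasks that users have requested, which may make them easier to audit. Its guarantee excludes a small fraction of tasks, so safety-critical uses would need separate checks.

---

# Supplementary Material

## A Proofs of Properties of Task Bases

**Proof of Lemma 1.** For a task $M$ and coordinate $i$, let $B_{M,i}$ be the intersection of all $M'$ with $\bar V_{M'}(i)\ge\bar V_M(i)$. Then $B_{M,i}\subseteq M$, and the rule for conjunction gives $\bar V_{B_{M,i}}(i)=\bar V_M(i)$. If $i$ maximises $\bar V_M$, then

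$$V^*(B_{M,i})\ge\bar V_{B_{M,i}}(i)=\bar V_M(i)\ge V^*(M)-\varepsilon.$$

So these sets form an $\varepsilon$-basis. For fixed $i$, the set $B_{M,i}$ is a non-decreasing function of the number $\bar V_M(i)$. These sets thus form a chain, which has at most $n+1$ members.

Conversely, index coordinates by basis elements. Put $\bar V_M(B)=V^*(B)$ if $B\subseteq M$, and $\bar V_M(B)=V^*(\varnothing)$ otherwise. The rule for conjunction holds because $V^*(B)\ge V^*(\varnothing)$. The bounds on the maximum follow from monotonicity and Definition 1. ∎

**Proof of Lemma 2.**

(1) Assign to each entry a basis element that covers it. Some element $B$ receives $r$ entries $B_1,\dots,B_r$. Then $B\subseteq\bigcap_iB_i$, so

$$V^*\Big(\bigcap_iB_i\Big)\ge V^*(B)\ge\max_iV^*(B_i)-\varepsilon.$$

There are at most $\binom{mr}{r}\le(em)^r$ tuples to test.

(2) A node is contained in each of its children, and its value is at most $\varepsilon$ below that of each child. Apply induction on $j$.

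(3) At each level, merge and remove compatible $r$-tuples until at most $m(r-1)$ nodes remain. If level $j<L$ begins with $N_j\ge m(r^{L-j}-1)+1$ nodes, then

$$N_{j+1}\ge\left\lceil\frac{N_j-m(r-1)}r\right\rceil\ge m(r^{L-j-1}-1)+1.$$

The hypothesis holds at $j=0$, so $N_L\ge1$. Each merge lowers the total number of nodes, so there are at most $mr^L$ merges. ∎

## B Proofs for Zero-shot Transfer

**Proof of Theorem 1.** The bound (1) follows from Lemma 2(3).

Condition on the history before a round in which the library misses a fraction $\mu>\eta$ of tasks. Let $\mathcal D'$ be the task distribution conditioned on a miss. Regard the draws of this round as an infinite sequence, whose first $mk$ misses are independent samples from $\mathcal D'$.

The expected number of misses in $\lceil8mk/\eta\rceil$ draws is at least $8mk$. By Chernoff's bound, the algorithm halts in this round with probability at most $e^{-mk}\le\delta/(2R)$.

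Call a task $B$ *narrow* if the tasks that it covers at tolerance $L\varepsilon$ have $\mathcal D'$-mass below $1/(8m)$. The probability that some narrow task covers $k$ of the $mk$ samples is at most

$$2^n\binom{mk}{k}(8m)^{-k}\le2^n(e/8)^k\le e^{n-k}\le\frac\delta{2R}.$$

The new node covers $k$ samples by Lemma 2. Outside these two events it is therefore not narrow, and the missed fraction falls to at most $(1-1/(8m))\mu$.

Take a union bound over the rounds. The missed fraction never increases, and $(1-1/(8m))^R\le\eta$. So with probability at least $1-\delta$, it ends at most $\eta$. ∎

**Proof of Theorem 2.** We first prove the following claim.

*Suppose that $\mathrm{Build}(j,\mathcal C)$ returns a node whose leaves, in order of arrival, are $M_1,M_2,\dots$. Then for every $C\in\mathcal C$, every $i$ and every $D$ with $|D|<r$, the task $(C\cap M_1\cap\dots\cap M_{i-1})\setminus D$ was in the library when $M_i$ arrived.*

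For $j=0$ this is immediate. For $j\ge1$, let the node be $B_{i_1}\cap\dots\cap B_{i_r}$ with $i_1<\dots<i_r$, and let $M_i$ be a leaf of $B_{i_a}$. The leaves before $M_i$ are all the leaves of $B_{i_1},\dots,B_{i_{a-1}}$, followed by the earlier leaves of $B_{i_a}$. The set $C\cap B_{i_1}\cap\dots\cap B_{i_{a-1}}$ belongs to $\mathcal C_{i_a}$. The claim follows by applying the induction hypothesis to the call that returned $B_{i_a}$.

Now suppose that the top call returns, with leaves $M_1,\dots,M_k$, where $k=r^L$. Put $P_0=\mathcal G$ and $P_i=M_1\cap\dots\cap M_i$. We have $P_i\subseteq M_i$. Monotonicity and Lemma 2(2) give

$$V^*(P_i)\ge V^*(P_k)\ge V^*(M_i)-L\varepsilon.$$

So $P_i$ covers $M_i$. Since $M_i$ was missed, $P_i$ was not in the library at the time, and the claim forces $|P_{i-1}\setminus P_i|\ge r$. Summing over $i$ gives $n\ge r^{L+1}$, a contradiction.

By Lemma 2(1), the top call would return after $p^L$ misses. There are therefore fewer than $p^L\le(mr)^L$ misses.

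It remains to count runs. The number of ways to choose fewer than $r$ of $p-1=m(r-1)$ nodes is at most $F=(em)^{r-1}$. In particular, $p\le F$. There are at most $F^L$ calls of level $0$, and each makes at most $F^L(n+1)^{r-1}+1$ runs. If $L\ge1$, there are also at most $F^L$ calls of positive level, and each makes at most $(em)^r$ tests. The total is at most $(em)^{2rL}(n+1)^r$. ∎

## C Proofs for the Cost of Discovery

Both lower bounds use one-step environments, in which an action is a cost together with a distribution over goals. There is a fixed finite set of *public* actions. For each goal, it includes an action that reaches that goal at cost below $1$. There is also a fixed number of randomly generated *hidden* actions.

We give these actions distinct, uniformly random names in $\{1,\dots,Z\}$. Every other name is a *dummy*, which costs $1$ and leads to a fixed goal, and so is never optimal. Whenever a public action is optimal, the solver returns the first such action in a fixed order that ignores names.

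**Lemma 3.** *Suppose that for each fixed $w$, the probability that some hidden action strictly beats all public actions is at most $\beta$. Given $q$, let $Z$ be large enough. Then for every agent making at most $q$ runs, there is a random list of at most $q$ public actions, independent of the test task, with the following property. Except with probability $q\beta+1/n$, the agent's test action is on the list or is a dummy.*

**Proof.** Run the agent, with the same randomness, in a reference experiment. There, the solver optimises over public actions only, and every name that the solver has not yet returned appears to be a dummy. The list consists of the actions returned in this experiment.

The reference experiment is independent of the hidden actions. So with probability at least $1-q\beta$, no hidden action strictly beats all public actions on any of its training tasks.

At each moment, the names of the actions not yet returned are uniform among the names not yet returned. Let $A$ be the number of non-dummy actions. The probability that the agent ever inspects or finally chooses an unreturned name that is not a dummy is at most $(q+1)A/(Z-q)$. This is at most $1/n$ for large $Z$.

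Outside these two events, the real and reference experiments coincide and the conclusion holds. ∎

**Proof of Theorem 3.** Put $b=12t$. For $0\le j\le L$, let

$$k_j=b^j\lceil b\ln n\rceil,\qquad \ell_j=\left\lceil\frac{n\ln n}{2k_j}\right\rceil.$$

The hypothesis gives $n>100$, $L+1\le\ln n$ and $k_j\le n/4$. Hence

$$\tfrac12\ln n\le k_j\ell_j/n\le\ln n\quad\text{and}\quad\ell_j\le n.\tag{2}$$

There are three kinds of action, of which the first two are public.

- *Direct.* For each goal $g$, go to $g$ at cost $(L+1)\varepsilon$.
- *Broad, of level $j\le L$.* For each goal $g$ and each set $C$ omitting at most $k_j$ goals, go to $g$ with probability $1-1/n$, and otherwise to a uniform member of $C$. The cost is $j\varepsilon$.
- *Hidden, of level $j<L$.* There are $n^3$ of these at each level, generated independently. Each goes to a uniform entry of its own list of $\ell_j$ independent uniform goals. The cost is $(j+1)\varepsilon$.

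Every action gives each goal in its support probability at least $n^{-2}$. So an action that can end outside a task $M$ has value at most

$$1-n^{-2}<1-(L+1)\varepsilon.\tag{3}$$

*A small basis exists.* Let $M$ omit at most $k_j$ goals, where $j<L$. We use (2) and the inequality $\ln(1-y)\ge-4y/3$ for $0\le y\le1/4$. A given hidden action of level $j$ is supported in $M$ with probability at least $(1-k_j/n)^{\ell_j}\ge n^{-4/3}$. Therefore, except with probability $L2^n\exp(-n^{5/3})\le1/n$, every such $M$ contains the support of a hidden action of level $j$, for every $j<L$.

On this event, take the empty task, the single goals and the supports of the hidden actions. There are at most $1+n+Ln^3\le n^4$ of them. Let $M$ be non-empty. By (3), an optimal action for $M$ is supported in $M$.

- If that action is direct or hidden, its own support covers $M$.
- If it is broad of level $j<L$, then $M$ omits at most $k_j$ goals. So $M$ contains the support of a hidden action that costs only $\varepsilon$ more.
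- If it is broad of level $L$, any single goal of $M$ costs only $\varepsilon$ more.

The family is thus an $\varepsilon$-basis.

*The hidden actions are not revealed.* Fix $w\in[0,1]^{\mathcal G}$ and $j<L$. Let $g$ maximise $w$, let $C$ consist of $n-k_{j+1}$ goals of highest reward, and put $\theta=w(g)-\min_Cw$. The broad action of level $j+1$ given by $g$ and $C$ has value at least

$$w(g)-\theta/n-(j+1)\varepsilon.$$

A hidden action of level $j$ whose list includes a goal outside $C$ has at most this value, because it reaches that goal with probability at least $1/\ell_j\ge1/n$. By (2), its list lies inside $C$ with probability at most $\exp(-k_{j+1}\ell_j/n)\le n^{-b/2}$.

So Lemma 3 applies with $\beta=n^{4-6t}$ and $q=n^t$. Note that $q\beta\le1/n$.

*The revealed actions do not transfer.* Draw the test task $M$ by deleting $k_0$ independent uniform goals from $\mathcal G$. A broad action of level $0$ shows that $V^*(M)=1$.

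Direct and dummy actions have loss at least $(L+1)\varepsilon$. By (3), so does a broad action unless its set $C$ lies in $M$. Since $|C|\ge3n/4$, this has probability at most $4^{-k_0}\le n^{-b}$ for any fixed action. It therefore occurs for some action on the list with probability at most $1/n$.

In total, the agent's loss is below $(L+1)\varepsilon$ with probability at most $3/n$. Conditioning on the existence of the basis raises this to at most $4/n$. Some fixed environment with such a basis then satisfies the same bound. ∎

**Proof of Corollary 1.** Let $c<L+1$. Suppose that, in a one-step environment, an agent's policy is $c\varepsilon$-optimal with probability at least $3/4$. By Markov's inequality, the action that it takes has loss below $(L+1)\varepsilon$ with probability at least

$$\frac34\Big(1-\frac c{L+1}\Big).\tag{4}$$

(1) Put $L=\lfloor c\rfloor$. Then (4) is a positive constant, so it exceeds $4/n$ for large $n$. Theorem 3 with $t=\lfloor(n/(8\ln n))^{1/(L+1)}/12\rfloor$ gives

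$$\ln T(c)\ge t\ln n=\Omega(n^{1/(L+1)}).$$

For the upper bound, take $r=\lfloor n^{1/(L+1)}\rfloor+1$ and $P=(mr)^L$. Choose $\tau$ uniformly from $\{0,\dots,4P-1\}$. Feed $\tau$ sampled tasks to Algorithm 2, spending one run on each to detect a miss. By Theorem 2, the next task is missed with probability at most $1/4$. Hence $\ln T(c)=O(n^{1/(L+1)}\ln n)$.

(2) Let $L$ be the largest integer allowed by Theorem 3, so that $L=(1-o(1))K/\log_2(12t)$. If $c\le L$, then (4) is at least $3/(4(L+1))>4/n$, and so $T(c)>n^t$.

Conversely, apply Theorem 1 with $\eta=\delta=1/8$, $r=\lfloor(t-10)/4\rfloor$ and $L=\lceil\log_r(2n)\rceil$. It succeeds on a fresh task with probability at least $3/4$. For large $n$ it makes $O_t(m^{r+2}n)\le n^t$ runs, and $L=O(K/\log t)$. ∎

## D Proofs for Arbitrary Libraries

**Proof of Theorem 4.** Values of a fixed policy are affine in $w$. So any $r$ tasks that share an $\varepsilon$-optimal policy are compatible, and parts (1) and (3) of Lemma 2 hold with the same proofs. This gives the bound on the number of runs.

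By induction, a node $\bar w$ of level $L$ is the average of its leaves $w_1,\dots,w_k$, and

$$V^*(\bar w)\ge\frac1k\sum_iV^*(w_i)-L\varepsilon.$$

Thus $\pi=\pi_{\bar w}$ has average loss at most $L\varepsilon$ on the leaves. At least $k/2$ of the leaves are *good*, meaning that $\pi$ has loss at most $2L\varepsilon$ on them.

Consider a round in which the missed fraction exceeds $\eta$, and define $\mathcal D'$ as in Theorem 1. As before, the algorithm halts in this round with probability at most $\delta/(2R)$. Consider all sets

$$H(\hat z,\hat x)=\{w:\hat z+\langle\hat x,w\rangle\ge V^*(w)-(2L+2)\varepsilon\},$$

where $\hat x$ is the empirical distribution of $h$ goals and $\hat z=V^*(0)-i\varepsilon$ for an integer $0\le i\le1/\varepsilon$. There are at most $2n^h/\varepsilon$ such sets.

A set of $\mathcal D'$-mass below $1/(50m)$ contains at least $k/4$ of the $mk$ samples with probability at most $(4e/50)^{k/4}\le e^{-k/4}$. By the choice of $k$, the following holds except with probability $\delta/(2R)$: every such set that contains at least $k/4$ samples has mass at least $1/(50m)$. Assume this event.

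We now approximate $\pi$. We have $z_\pi\le V^*(0)\le V^*(\bar w)\le z_\pi+1$, so some admissible $\hat z$ lies within $\varepsilon$ of $z_\pi$. Form $\hat x$ from $h$ independent draws from $x_\pi$, and call $w$ *inaccurate* if $|\langle\hat x-x_\pi,w\rangle|>\varepsilon$. By Hoeffding's inequality, each $w$ is inaccurate with probability at most $1/(300m)$. Two applications of Markov's inequality then give a choice of $\hat x$ for which

- at most a $1/(100m)$ fraction of the good leaves are inaccurate, and
- the inaccurate tasks have $\mathcal D'$-mass at most $1/(100m)$.

The set $H(\hat z,\hat x)$ contains every accurate good leaf, and hence at least $k/4$ samples. Its mass is therefore at least $1/(50m)$. On each of its accurate members, $\pi$ is $(2L+4)\varepsilon$-optimal.

So the round multiplies the missed fraction by at most $1-1/(100m)$. A union bound over the $R$ rounds completes the proof. ∎

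**Proof of Theorem 5.** Let $u$ be the uniform distribution on $\mathcal G$, and put

$$\alpha=\frac\varepsilon3,\qquad b=40t,\qquad\Lambda=\ln n\,\ln\frac1\varepsilon,\qquad L=\left\lfloor\frac{\ln(1/\varepsilon)}{2\ln b}\right\rfloor.$$

Thus $m=\lceil e^{16\Lambda}\rceil$. For $0\le j\le L$, let $\kappa_j=b^j\sqrt\varepsilon\le1$ and $\ell_j=\lceil\Lambda/\kappa_j\rceil$. Define

$$X_j=\{x:\mathrm{KL}(x\|u)\le\kappa_j\},\qquad v_j(w)=\max_{x\in X_j}\langle x,w\rangle.$$

Again there are three kinds of action, of which the first two are public.

- *Direct.* Go to a chosen goal at cost $(L+1)\alpha$.
- *Broad, of level $j\le L$.* Draw the goal from a chosen member of a finite $\alpha$-net of $X_j$ in the $\ell_1$ norm, contained in $X_j$. The cost is $j\alpha$.
- *Hidden, of level $j<L$.* There are $\lceil e^{15\Lambda}\rceil$ of these at each level, generated independently. Each goes to a uniform entry of its own list of $\ell_j$ independent uniform goals. The cost is $(j+2)\alpha$.

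For large $n$, there are at most $m$ direct and hidden actions in total.

*The direct and hidden actions satisfy Assumption 2.* Fix $w$ and $j<L$, and let $x\in X_j$ attain $v_j(w)$. Let $E$ be the event that a list of $\ell_j$ goals has mean reward at least $v_j(w)-\varepsilon/6$. If the list is drawn from $x$, its mean reward lies in $[0,1]$ and has expectation $v_j(w)$. Hence $\Pr_x(E)\ge\varepsilon/6$.

We transfer this bound to $u$ by a change of measure. Let $f=x/u\le n$ and $\theta=1/\ln n$. For $0\le y\le n$,

$$y^{1+\theta}-1-(1+\theta)(y-1)\le6\theta\,(y\ln y-y+1).$$

Indeed, both sides vanish to first order at $y=1$, and their second derivatives satisfy $(1+\theta)\theta y^{\theta-1}\le2e\theta/y\le6\theta/y$. Setting $y=f$ and averaging over $u$ gives $\mathbb E_xf^\theta\le1+6\theta\kappa_j$.

Let $W$ be the sum of $\ln f$ over the list. Since $\ell_j\kappa_j\le2\Lambda$, Markov's inequality gives

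$$\Pr\nolimits_x(W>14\Lambda)\le\exp(12\theta\Lambda-14\theta\Lambda)=\varepsilon^2\le\varepsilon/12.$$

Therefore $\Pr_u(E)\ge e^{-14\Lambda}\Pr_x(E,\ W\le14\Lambda)\ge e^{-14\Lambda}\varepsilon/12$.

Apply this to every $j<L$ and every $w$ whose entries are multiples of $\varepsilon/6$. In each case some hidden action of level $j$ satisfies $E$, except with total probability at most

$$L(7/\varepsilon)^n\exp(-e^\Lambda\varepsilon/12)=o(1),$$

where we used $e^\Lambda\ge n^{\ln\ln n}$.

On this event, round an arbitrary $w$ down to the grid. Some hidden action of level $j$ then has value at least $v_j(w)-\alpha-(j+2)\alpha$. This is at most $3\alpha=\varepsilon$ below the value of any broad action of level $j$. The best direct action is at most $\alpha$ below any broad action of level $L$. So Assumption 2 holds.

*The hidden actions are not revealed.* Fix $w$. Some broad action of level $j+1$ has value at least $v_{j+1}(w)-(j+2)\alpha$. A hidden action of level $j$ beats it only if its mean reward exceeds $v_{j+1}(w)$.

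Chernoff's bound states that the mean reward of $\ell$ uniform goals is at least $a$ with probability at most

$$\exp\big(-\ell\inf\{\mathrm{KL}(x\|u):\langle x,w\rangle\ge a\}\big).$$

For every $a>v_{j+1}(w)$, the infimum is at least $\kappa_{j+1}$. So the hidden action wins with probability at most $e^{-\ell_j\kappa_{j+1}}\le e^{-b\Lambda}$. Lemma 3 applies with $\beta=me^{-b\Lambda}$ and $q=m^t$, and $q\beta=o(1)$.

*The revealed actions do not transfer.* Draw $M$ by omitting each goal independently with probability $\rho=\sqrt\varepsilon/4$. With probability $1-o(1)$, at most $2\rho n$ goals are omitted. The uniform distribution on $M$ then lies in $X_0$, so $V^*(M)\ge1-\alpha$.

Fix a broad action with goal distribution $x$, so that $\mathrm{KL}(x\|u)\le1$. Since $y\ln y\ge-1/e$, the goals with $x(g)>n^{-1/2}$ carry total mass at most $4/\ln n\le1/2$. Applying Chernoff's bound to the remaining goals gives

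$$\Pr\big(x(\mathcal G\setminus M)<\rho/4\big)\le\exp(-\rho\sqrt n/16)\le\exp(-n^{1/4}/64).$$

We have $\ln q=O(\ln^2n)$. So with probability $1-o(1)$, every broad action on the list of Lemma 3 has value at most $1-\rho/4$. For large $n$, this is at most $1-(L+1)\alpha$. Direct and dummy actions obey the same bound.

The agent's loss is therefore at least $L\alpha$ with probability $1-o(1)$. Conditioning on Assumption 2 and fixing an environment completes the proof. ∎
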